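\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{A Sharp Small-Ball Condition for Quasi-Infinite Divisibility of Normal and Stable Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which scale mixtures of isotropic normal and stable distributions on $\R^d$ are quasi-infinitely divisible (QID). Let $e^{-\omega(s)}$ be the mass that the mixing law gives to the $s$-neighbourhood of the left end of its support. For $d\ge2$ we prove that the normal variance mixture is QID if $\int_0^1\omega(s)^{(d+1)/2}ds<\infty$. For $d=1$ a weaker condition of Lorentz type suffices. These conditions are not necessary for every mixing law, but they are necessary if its support is porous, and they are necessary generically in the sense of Baire category. It follows that a normal variance mixture need not be QID, and that for $d\ge 2$ it can fail to be QID although all its lower-dimensional projections are. We also show that all scale mixtures of the isotropic $\alpha$-stable law are QID if and only if $\alpha\le4/(d+3)$. Finally, with no assumption on the mixing law, we characterise the normal variance mixtures that are QID in every dimension.
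\end{abstract}

\section{Introduction}

A distribution $\mu$ on $\R^d$ is called quasi-infinitely divisible (QID) if $\mu*\mu_2=\mu_1$ for some infinitely divisible (ID) distributions $\mu_1,\mu_2$. These are the laws that have a L\'evy--Khintchine representation with a signed spectral measure. Their theory was developed by Lindner, Pan and Sato~\cite{LPS} on the line, and by Berger, Kutlu and Lindner~\cite{BKL} in higher dimensions.

The basic problem of the theory is to decide which distributions are QID. The explicit answers known to us concern laws with atoms, and they have the form of Wiener's lemma. A law on the integers is QID exactly when its characteristic function has no zeros~\cite{LPS}. The same holds for the mixture of one atom and an absolutely continuous law (Berger~\cite{Berger}). For general discrete laws, with or without an absolutely continuous part, the characteristic function has to be bounded away from zero (Alexeev and Khartov~\cite{AK1}, Berger and Kutlu~\cite{BK}). These criteria do not apply when the characteristic function vanishes at infinity.

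Panov and Ryabchenko~\cite{PR1,PR2} have recently used the signed representation for statistical inference. A leading example in~\cite{PR1} is the mixture of two centred normal laws in which the narrower one has weight above $1/2$. This raises the question of which normal variance mixtures have such a representation. We study it for the laws $\mu_G$ on $\R^d$ with characteristic function
\begin{equation}\label{model}
\phi(u)=\int_{[0,\infty)}e^{-s|u|^\alpha}\,G(ds),\qquad u\in\R^d,
\end{equation}
where $0<\alpha\le2$ and $G$ is a probability measure. The case $\alpha=2$ gives the normal variance mixtures.

Several facts about this model are known. If $G$ is ID, then so is $\mu_G$, by subordination. If $d=1$ and $\alpha\le1$, then $\mu_G$ is always ID (Keilson and Steutel~\cite{KS}). If $\alpha=2$ and $G$ is non-degenerate with bounded support, then $\mu_G$ is not ID (Kelker~\cite{Kelker}). The two-component example above comes from~\cite{LPS}. Berger~\cite{Berger} went further: on the line, his theorem shows that $\mu_G$ is QID whenever $G$ has an atom at the left end of its support. We know of no criterion for general mixing laws without such an atom. Since $\phi$ is strictly positive, the results above suggest that $\mu_G$ might always be QID. This turns out to be false.

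\medskip
\textit{Contribution.} Put
\begin{equation}\label{omega}
s_0=\min\supp G,\qquad \omega(s)=-\log G\bigl([s_0,s_0+s]\bigr),\quad s>0.
\end{equation}
We obtain the following results.
\begin{enumerate}
\item For $d\ge2$, a normal variance mixture is QID if
\begin{equation}\label{C2}
\int_0^1\omega(s)^{(d+1)/2}\,ds<\infty.
\end{equation}
For $d=1$ it is enough that the sequence $2^{-i}\omega(2^{-i})$ belongs to the Lorentz space $\ell^{2,1}$. If this sequence is non-increasing, the condition reads
\begin{equation}\label{C1}
\int_0^{1/2}\frac{\omega(s)}{\sqrt{\log(1/s)}}\,ds<\infty.
\end{equation}
No regularity of $G$ is needed for~\eqref{C2} or for the Lorentz condition (Theorem~\ref{thm1}).
\item These conditions are necessary and sufficient if $G$ has porous support, for instance a geometric progression or the Cantor set (Theorem~\ref{thm2}). For an arbitrary $G$ with $s_0=0$ they decide between two alternatives: either every bounded multiplicative perturbation of the variance gives a QID mixture, or only a meagre set of them does (Theorem~\ref{thm3}).
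\item The same theorems hold for $\alpha<2$, with other exponents. In particular, all mixtures~\eqref{model} are QID if and only if $\alpha\le4/(d+3)$ (Corollary~\ref{cor1}).
\item For an arbitrary $G$, we give a necessary and sufficient condition on its Laplace transform for the normal mixture to be QID in every dimension (Theorem~\ref{thm4}).
\end{enumerate}
In a fixed dimension our results do not decide every individual case. A mixing law with non-porous support can violate the conditions in item~1 and still give a QID mixture, see Example~\ref{ex3}.

\medskip
\textit{Structure.} Section~\ref{sec2} gives the spectral description of QID mixtures and states the small-ball condition for general $\alpha$. Section~\ref{sec3} decomposes the characteristic exponent into dyadic pieces. The main results are in Section~\ref{sec4}, and Section~\ref{sec5} applies them to several mixing laws. Section~\ref{sec6} contains the proofs.

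\section{Quasi-infinitely divisible mixtures}\label{sec2}

\subsection{Spectral representation}

Write
\[
\Phi(t)=-\log\int e^{-st}G(ds),\qquad \psi(u)=\log\phi(u)=-\Phi(|u|^\alpha).
\]
The function $\Phi$ is continuous, non-decreasing and concave on $[0,\infty)$, smooth on $(0,\infty)$, and $\Phi(0)=0$. In particular, $\psi$ grows at most quadratically. We use the Fourier transform $\F[\xi](u)=\int e^{\mathrm i\langle u,x\rangle}\xi(dx)$, extended to tempered distributions.

If $\mu_G$ is QID, the real parts of the L\'evy--Khintchine formulas for $\mu_1$ and $\mu_2$ give
\begin{equation}\label{LK}
\psi(u)=-\tfrac12\langle Au,u\rangle+\int_{\R^d\setminus\{0\}}\bigl(\cos\langle u,x\rangle-1\bigr)\,\nu(dx),
\end{equation}
where $A$ is a symmetric matrix and the quasi-L\'evy measure $\nu$ is the difference of two symmetric L\'evy measures. Conversely, \eqref{LK} represents $\phi$ as a ratio of two ID characteristic functions. The pair $(A,\nu)$ is unique~\cite{BKL}.

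Let $\M$ be the space of signed Radon measures $\xi$ on $\R^d$ with
\[
\|\xi\|_\M=\int(1+|x|^2)^{-1}\,|\xi|(dx)<\infty .
\]

\begin{lem}\label{lem1}
The law $\mu_G$ is QID if and only if $-\Delta\psi=\F[\xi]$ for some $\xi\in\M$. In that case $A=d^{-1}\xi(\{0\})\,\mathrm{Id}$ and $\nu(dx)=|x|^{-2}\xi(dx)$ for $x\ne0$.
\end{lem}

\begin{proof}
By Fubini's theorem, \eqref{LK} implies $-\Delta\psi=\F[(\operatorname{tr}A)\delta_0+|x|^2\nu]$. Conversely, let $-\Delta\psi=\F[\xi]$ with $\xi\in\M$. Then $\xi$ is rotation invariant. With $A$ and $\nu$ as in the statement, the difference of the two sides of~\eqref{LK} is continuous, harmonic and radial, and it vanishes at the origin. By the mean value property it is zero.
\end{proof}

Replacing $G$ by its translate by $-s_0$ divides $\phi$ by the ID characteristic function $e^{-s_0|u|^\alpha}$. This changes neither the QID property nor the function $\omega$. In Sections~\ref{sec3} and~\ref{sec6} we therefore assume that $s_0=0$.

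\subsection{The small-ball condition}

For a non-negative sequence $a=(a_i)_{i\ge1}$ put
\[
[a]_d=\sum_{i\ge1}a_i\quad(d\ge2),\qquad [a]_1=\sup_\pi\sum_{k\ge1}\frac{a_{\pi(k)}}{\sqrt k},
\]
where $\pi$ runs over the injective maps of the positive integers into themselves. Thus $[\,\cdot\,]_1$ is the norm of $\ell^{2,1}$, and $[a]_1\le\sum_ia_i$. With $N_a(\lambda)=\#\{i:a_i>\lambda\}$, the layer-cake formula gives
\begin{equation}\label{layer}
[a]_d=\int_0^\infty N_a(\lambda)\,d\lambda\quad(d\ge2),\qquad [a]_1\asymp\int_0^\infty N_a(\lambda)^{1/2}\,d\lambda.
\end{equation}
These norms are monotone and countably subadditive, and shifts do not increase them. Hence, for $0<q<1$,
\begin{equation}\label{conv}
[a]_d<\infty\quad\Longrightarrow\quad\Bigl[\Bigl(\sum_{l\ge1}q^{|j-l|}a_l\Bigr)_{j\ge1}\Bigr]_d<\infty.
\end{equation}

\begin{defi}
Let $\alpha>4/(d+3)$. The mixing law $G$ satisfies the small-ball condition if
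\begin{equation}\tag{SB}\label{SB}
[B]_d<\infty,\qquad\text{where}\quad B_i=2^{-2i/\alpha}\,\omega(2^{-i})^{\frac{d+3}{2}-\frac2\alpha}.
\end{equation}
\end{defi}

For $\alpha=2$ we have $B_i=2^{-i}\omega(2^{-i})^{(d+1)/2}$. Since $\omega$ is monotone, \eqref{SB} is then equivalent to~\eqref{C2} if $d\ge2$, and to~\eqref{C1} if $d=1$ and $(B_i)$ is non-increasing.

\begin{defi}
The law $G$ has porous support if there is $c_*>0$ such that every closed interval $I\subset[s_0,s_0+c_*]$ contains a point at distance at least $c_*|I|$ from $\supp G$.
\end{defi}

Every law concentrated on $\{0\}\cup\{q^k:k\in\Z\}$, $q>1$, has porous support. Indeed, the right half of an interval $I\subset[0,\infty)$ contains at most $1+\log_q2$ points of this set.

A useful family is formed by the laws $G_{[\gamma]}$, $\gamma>0$, with masses proportional to $\exp(-2^{\gamma i})$ at the points $2^{-i}$, $i\ge1$. Here $\omega(2^{-i})\sim2^{\gamma i}$, so for $\alpha>4/(d+3)$,
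\begin{equation}\label{gamma}
G_{[\gamma]}\ \text{satisfies \eqref{SB}}\quad\Longleftrightarrow\quad\gamma<\frac{4}{\alpha(d+3)-4}.
\end{equation}

\section{Fourier-based decomposition}\label{sec3}

Let $s_0=0$. Below, $\lesssim$ denotes an inequality up to a constant that may depend on $d$, $\alpha$, $G$ and the order of a derivative, but not on the other indices and variables.

For $t>0$ consider the tilted law $G_t(ds)=e^{\Phi(t)-st}G(ds)$. Its mean and variance are
\[
m(t)=\Phi'(t),\qquad v(t)=-\Phi''(t).
\]
Splitting the Laplace integral at $s$, we get
\begin{equation}\label{taub}
\min\{st,\omega(s)\}-\log2\ \le\ \Phi(t)\ \le\ st+\omega(s),\qquad s,t>0.
\end{equation}
Since $m(t)\le\Phi(t)/t$, the function $m$ decreases to zero. We measure its decrease over the frequencies $2^j\le|u|\le2^{j+1}$ by the numbers $D_j$, where
\[
T_j=2^{\alpha j},\quad m_j=m(T_j),\quad D_j=T_j(m_j-m_{j+1}),\quad \bar D_j=1+\sum_{|l|\le3}D_{j+l},\qquad j\in\Z.
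\]

Fix a smooth radial function $\chi_0$ that equals $1$ for $|u|\le1$ and $0$ for $|u|\ge2$. For $j\ge1$ let $\chi_j(u)=\chi_0(2^{-j}u)-\chi_0(2^{1-j}u)$. This function is supported in $2^{j-1}\le|u|\le2^{j+1}$, and $\sum_{j\ge0}\chi_j=1$. On each of these shells we remove from $\psi$ a stable exponent that approximates it, and define
\[
H_j=\chi_j\,\Delta\bigl(\psi+m_j|u|^\alpha\bigr),\qquad H=\sum_{j\ge1}H_j .
\]

\begin{lem}\label{lem2}
The distribution $\Delta\psi-H$ is the Fourier transform of an absolutely continuous measure from $\M$. Consequently, $\mu_G$ is QID if and only if $H\in\F[\M]$.
\end{lem}

The next lemma says that, on the $j$-th shell, $H$ obeys the same bounds as a single bump of height $b^2$ and width $1/b$, where $b=2^{-j}\bar D_j$. It holds for every mixing law.

\begin{lem}\label{lem3}
Let $j\ge1$, $\mathcal R_j=\{2^{j-2}\le|u|\le2^{j+3}\}$, and let $F$ be $H$ or $H_j$. For every $n\ge0$,
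\begin{align}
\sup_{\mathcal R_j}|\nabla^nF|&\lesssim(2^{-j}\bar D_j)^{n+2},\label{sup}\\
\int_{2^{j-2}}^{2^{j+3}}\max_{|u|=r}|\nabla^nF(u)|\,dr&\lesssim(2^{-j}\bar D_j)^{n+1}.\label{int}
\end{align}
Moreover, for $j\ge3$, $u\in\mathcal R_j$ and $t=|u|^\alpha$,
\begin{equation}\label{main}
\bigl|H(u)-\alpha^2|u|^{-2}t^2v(t)\bigr|\lesssim4^{-j}\bar D_j .
\end{equation}
\end{lem}

As the proofs will show, the contribution of such a bump to the spectral measure is governed by
\begin{equation}\label{aj}
a_j=4^{-j}D_j^{\beta},\qquad\text{where}\quad\beta=\frac{d+3}{2}.
\end{equation}
The last lemma relates $a=(a_j)_{j\ge1}$ to the mixing law. It is a norm version of de Bruijn's exponential Tauberian theorem, see Section~4.12 in~\cite{BGT}.

\begin{lem}\label{lem4}
If $\alpha\le4/(d+3)$, then $[a]_d<\infty$. If $\alpha>4/(d+3)$, then $[a]_d<\infty$ if and only if \eqref{SB} holds.
\end{lem}

\section{Criteria for quasi-infinite divisibility}\label{sec4}

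\subsection{General case of stable scale mixtures}

We begin with the sufficient condition.

\begin{thm}\label{thm1}
Assume that either $\alpha\le4/(d+3)$, or $\alpha>4/(d+3)$ and $G$ satisfies \eqref{SB}. Then $\mu_G$ is QID, and its quasi-L\'evy measure is absolutely continuous. The matrix $A$ in~\eqref{LK} equals $2s_0\,\mathrm{Id}$ if $\alpha=2$, and $0$ if $\alpha<2$.
\end{thm}

For $\alpha=2$ the Gaussian element of the triplet is thus the smallest variance in the support of the mixture, as in the model of~\cite{PR1}, even if this variance carries no mass.

\begin{thm}\label{thm2}
Let $\alpha>4/(d+3)$, and let $G$ have porous support. Then $\mu_G$ is QID if and only if $G$ satisfies \eqref{SB}.
\end{thm}

\begin{remark}
Informally, the role of porosity and of the dimension is as follows. When $m(t)$ crosses a gap in the support, $v(t)$ is large, so $H$ does have a bump of the size allowed by Lemma~\ref{lem3}. This bump produces an oscillation of frequency about $2^j$ in the spectral measure, at $|x|\asymp2^{-j}D_j$. Oscillations of different frequencies at the same place add up in $\ell^2$, as in a lacunary series. For $d\ge2$ their amplitudes form a geometric sequence, and nothing is gained. For $d=1$ they are of equal size, which leads to the Lorentz norm.
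\end{remark}

Theorems~\ref{thm1} and~\ref{thm2}, together with~\eqref{gamma}, give the critical index of stability.

\begin{cor}\label{cor1}
The law $\mu_G$ is QID for every $G$ if and only if $\alpha\le4/(d+3)$.
\end{cor}

For $d=1$ the ``if'' part also follows from~\cite{KS}.

The next result describes the role of \eqref{SB} for arbitrary supports. Let $\operatorname{dist}(G_1,G_2)$ be the infimum of all $\eps>0$ such that
\[
G_1([0,e^{-\eps}s])\le G_2([0,s])\le G_1([0,e^{\eps}s])\qquad\text{for all }s>0,
\]
and let $\mathcal P(G)$ be the set of laws at finite distance from $G$. These are the laws obtained by multiplying $V\sim G$ by a random factor, possibly dependent on $V$, which is bounded away from $0$ and $\infty$. For $q>1$, let $G^{(q)}$ be the law of the rounded variable $q^{\lfloor\log_qV\rfloor}$, which is taken to be $0$ if $V=0$. Then $\operatorname{dist}(G,G^{(q)})\le\log q$.

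\begin{thm}\label{thm3}
Let $\alpha>4/(d+3)$, and let $G$ be any mixing law with $s_0=0$.
\begin{enumerate}
\item[(i)] If $G$ satisfies \eqref{SB}, then every law in $\mathcal P(G)$ gives a QID mixture.
\item[(ii)] Otherwise none of the laws $G^{(q)}$ gives a QID mixture. Moreover, $(\mathcal P(G),\operatorname{dist})$ is a complete metric space, and the laws that give a QID mixture form a meagre subset of it.
\end{enumerate}
\end{thm}

\subsection{Normal mixtures in different dimensions}

Now let $\alpha=2$. The projection of $\mu_G$ onto a subspace is the mixture with the same $G$ in the lower dimension, and linear images of QID laws are QID. So quasi-infinite divisibility can only be lost as $d$ grows. It can be lost at any prescribed dimension.

\begin{cor}\label{cor2}
For every $d\ge2$ there is a normal variance mixture on $\R^d$ that is not QID, while its image under every linear map of rank less than $d$ is QID.
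\end{cor}

\begin{proof}
Take $G_{[\gamma]}$ with $\gamma=2/(d+1)$. By~\eqref{gamma} and Theorem~\ref{thm2}, the mixture is QID on $\R^{d-1}$ but not on $\R^d$. A linear map of rank less than $d$ factors through the orthogonal projection onto a hyperplane.
\end{proof}

Thus there is no Cram\'er--Wold device for quasi-infinite divisibility, even for rotation invariant laws. For discrete laws such a device was obtained by Alexeev and Khartov~\cite{AK2}.

By Schoenberg's theorem~\cite{Sch}, the normal mixture is ID in every dimension if and only if $G$ is ID, that is, $(-1)^{k-1}\Phi^{(k)}\ge0$ for all $k\ge1$. In the QID counterpart, the sign conditions are replaced by integrability conditions.

\begin{thm}\label{thm4}
Let $\alpha=2$, let $G$ be arbitrary, and put
\[
I_k=\int_1^\infty t^{k-2}\,|\Phi^{(k)}(t)|\,dt,\qquad k\ge2.
\]
\begin{enumerate}
\item[(i)] If $I_k<\infty$ for $2\le k\le d/2+4$, then $\mu_G$ is QID on $\R^d$.
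\item[(ii)] If $\mu_G$ is QID on $\R^d$, then $I_k<\infty$ for $2\le k\le(d-1)/2$.
\end{enumerate}
In particular, $\mu_G$ is QID in every dimension if and only if all $I_k$ are finite.
\end{thm}

Conditions of this form are classical in the theory of radial multipliers (Trebels~\cite{Trebels}), and the proof of Theorem~\ref{thm4} follows that pattern.

\section{Examples}\label{sec5}

\begin{ex}\label{ex1}
Suppose that $\omega(s)$ is bounded by a power of $\log(1/s)$ as $s\to0$. Then $\mu_G$ is QID for all $d$ and $\alpha$. This covers every law with an atom at $s_0$, as well as the uniform, beta, gamma, Weibull, lognormal and Cantor mixing laws. For $\alpha=2$, the uniform, beta and Cantor mixtures are not ID~\cite{Kelker}. The uniform law is not itself QID, because its characteristic function has zeros. So Schoenberg's theorem becomes false if ``ID'' is simply replaced by ``QID''.
\end{ex}

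\begin{ex}\label{ex2}
By~\eqref{gamma} and Theorem~\ref{thm2}, the normal mixture on $\R^d$ with
\[
\phi(u)=c\sum_{i\ge1}\exp\bigl(-2^{\gamma i}-2^{-i}|u|^2\bigr)
\]
is QID if and only if $\gamma<2/(d+1)$. At the critical exponent, replace $2^{\gamma i}$ by $2^{2i/(d+1)}i^{-\varkappa}$ with $\varkappa>0$. Then $B_i\sim i^{-\varkappa(d+1)/2}$. For $d\ge2$ the mixture is QID if and only if $\varkappa>2/(d+1)$. For $d=1$ it is QID if and only if $\varkappa>1/2$, whereas \eqref{C2} would require $\varkappa>1$.
\end{ex}

\begin{ex}\label{ex3}
The Cauchy law and the symmetric normal inverse Gaussian law are normal variance mixtures, with a positive $1/2$-stable and an inverse Gaussian mixing law respectively. In both cases $\omega(s)\sim c/s$, so \eqref{SB} fails in every dimension. Both mixtures are nevertheless ID, and so porosity cannot be omitted in Theorem~\ref{thm2}. By Theorem~\ref{thm3}, rounding the variance to a geometric grid, however fine, turns them into laws that are not QID. In contrast, the Laplace and variance gamma laws remain QID after any such rounding, by Example~\ref{ex1}.
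\end{ex}

\section{Proofs}\label{sec6}

We use four classical facts.

\begin{enumerate}
\item[(F1)] \emph{Wiener--L\'evy theorem} \cite{RS}. If $f\in\F[L^1(\R^d)]$ is positive on a compact set, then $\log f$ coincides on this set with an element of $\F[L^1(\R^d)]$.
\item[(F2)] \emph{Bernstein's inequality.} Let $N=\lfloor d/2\rfloor+1$. For $f\in C_c^\infty(\R^d)$ and $b>0$,
\[
\|\F^{-1}f\|_1\lesssim b^{d/2}\bigl(\|f\|_2+b^{-N}\|\nabla^Nf\|_2\bigr).
\]
This follows from the Cauchy--Schwarz inequality with the weight $1+|x/b|^N$ and the Plancherel identity.
\item[(F3)] \emph{Spherical means} (\cite{Gr}, Appendix~B). The average of $e^{\mathrm i\langle u,x\rangle}$ over $|u|=r$ is $\Omega_d(r|x|)$, where $\Omega_d(z)=\Gamma(d/2)(2/z)^{d/2-1}J_{d/2-1}(z)$. One has
\[
|\Omega_d(z)|\lesssim(1+z)^{-(d-1)/2},\qquad \frac{d}{dy}\Omega_d(\sqrt y)=-\frac1{2d}\,\Omega_{d+2}(\sqrt y).
\]
\item[(F4)] \emph{Weak-type Littlewood--Paley inequality} (\cite{Gr}, Theorem~6.1.2). Let $\tilde\chi\in C_c^\infty(\R\setminus\{0\})$, let $\zeta$ be a finite signed measure on $\R$, and put $f_j=\F^{-1}[\tilde\chi(2^{-j}\cdot)\F\zeta]$. For every finite $J\subset\Z$ and $\lambda>0$,
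\[
\lambda\,\operatorname{Leb}\Bigl\{x:\Bigl(\sum_{j\in J}|f_j(x)|^2\Bigr)^{1/2}>\lambda\Bigr\}\le C(\tilde\chi)\,|\zeta|(\R).
\]
The cited statement is for $\zeta\in L^1$. It extends to measures by mollification and Fatou's lemma.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem2}}

Since $\Delta|u|^\alpha=\alpha(\alpha+d-2)|u|^{\alpha-2}$ away from the origin,
\[
\Delta\psi-H=\chi_0\Delta\psi-\alpha(\alpha+d-2)R,\qquad R=\sum_{j\ge1}m_j\chi_j|u|^{\alpha-2}.
\]
By (F1), applied to $\chi_0(\cdot/2)\phi$, we have $\chi_0\psi=\F[g]$ with $g\in L^1$. Hence $\Delta(\chi_0\psi)=-\F[|x|^2g]$, and $|x|^2g\in\M$. The difference $\chi_0\Delta\psi-\Delta(\chi_0\psi)$ lies in $C_c^\infty$, because $\psi$ is smooth away from the origin and $\chi_0=1$ near it.

It remains to show that $R\in\F[L^1]$. We use that $\|\F^{-1}f\|_1$ is invariant under dilations of $f$. If $\alpha<2$, the $j$-th term of $R$ has norm $\lesssim2^{j(\alpha-2)}$, which is summable. If $\alpha=2$, then $m_j\downarrow0$ gives
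\[
R=\sum_{j\ge1}(m_j-m_{j+1})\bigl(\chi_0(2^{-j}\cdot)-\chi_0\bigr),
\]
and the norms are again summable. The last assertion follows from Lemma~\ref{lem1}.\qed

\subsection{Proof of Lemma~\ref{lem3}}

\textbf{1.} Let $t\in[T_{j-2},T_{j+3}]$, $S\sim G_t$, $W=t(S-m(t))$ and $w(t)=\E W^2=t^2v(t)$. By the definition of $\bar D_j$,
\begin{equation}\label{osc}
t\,(m_{j-3}-m_{j+4})\lesssim\bar D_j .
\end{equation}
For $y=\pm(1-2^{-\alpha})$ the point $t-yt$ lies in $[T_{j-3},T_{j+4}]$, and therefore
\[
\log\E e^{yW}=\Phi(t)-\Phi(t-yt)-yt\,m(t)=\int_{t-yt}^t\bigl(m(z)-m(t)\bigr)dz\lesssim\bar D_j .
\]
By Markov's inequality there are $c,C>0$ such that $\P\{|W|>z\}\le2e^{-cz}$ for $z\ge C\bar D_j$. Splitting the moments at $|W|=C\bar D_j$, we get for $k\ge2$
\[
\E|W|^k\lesssim\bar D_j^{\,k}\qquad\text{and}\qquad\E|W|^k\lesssim\bar D_j^{\,k-2}\bigl(w(t)+1\bigr).
\]
Up to sign, $t^k\Phi^{(k)}(t)$ is the $k$-th cumulant of $W$. Since $\E W=0$, it is a linear combination of products of moments whose orders are at least $2$ and add up to $k$. We apply the second bound to one factor of each product and the first bound to the others. This gives
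\begin{equation}\label{cum}
t^k|\Phi^{(k)}(t)|\lesssim\bar D_j^{\,k-2}\bigl(w(t)+1\bigr),\qquad k\ge2.
\end{equation}
The first moment bound, the identity $v=-m'$ and~\eqref{osc} also give
\begin{equation}\label{w}
w(t)\lesssim\bar D_j^{\,2},\qquad\int_{T_{j-2}}^{T_{j+3}}w(t)\frac{dt}{t}\le T_{j+3}(m_{j-2}-m_{j+3})\lesssim\bar D_j .
\end{equation}

\textbf{2.} By the chain rule and the Leibniz rule, for $l\ge1$ and $t=|u|^\alpha$,
\begin{equation}\label{chain}
|\nabla^nH_l(u)|\lesssim|u|^{-n-2}\Bigl(t\,|m(t)-m_l|+\sum_{k=2}^{n+2}t^k|\Phi^{(k)}(t)|\Bigr).
\end{equation}
Only the terms with $j-2\le l\le j+3$ can be non-zero on $\mathcal R_j$. For these, $t|m(t)-m_l|\lesssim\bar D_j$ by~\eqref{osc}. Hence, by~\eqref{cum},
\[
|\nabla^nF(u)|\lesssim2^{-j(n+2)}\,\bar D_j^{\,n}\bigl(w(t)+\bar D_j\bigr),\qquad u\in\mathcal R_j .
\]
Now \eqref{sup} and \eqref{int} follow from~\eqref{w}, since $dr=r\,dt/(\alpha t)$. Finally, if $j\ge3$, then $\sum_{l\ge1}\chi_l=1$ on $\mathcal R_j$, and there
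\[
H(u)=\alpha^2|u|^{-2}w(t)-\alpha(\alpha+d-2)|u|^{-2}\sum_{l\ge1}\chi_l(u)\,t\bigl(m(t)-m_l\bigr).
\]
This gives~\eqref{main}.\qed

\subsection{Proof of Lemma~\ref{lem4}}

Put $\tau=4/(\alpha(d+3))$ and $x_j=T_j^{1-\tau}(m_j-m_{j+1})$, so that $a_j=x_j^\beta$. If $\tau\ge1$, then $\sum_{j\ge1}x_j\le m_1$, and so $[a]_d<\infty$. Now let $\tau<1$, and define
\[
y_j=T_j^{-\tau}\bigl(1+\Phi(T_j)\bigr),\qquad z_i=2^{-i\tau}\omega(2^{-i})^{1-\tau},\qquad i,j\ge1 .
\]
Then $B_i=z_i^\beta$. We compare $x$ with $y$, and then $y$ with $z$.

\textbf{1.} By concavity, $x_j\le T_j^{1-\tau}m_j\le y_j$. Conversely, $m_l=\sum_{n\ge l}(m_n-m_{n+1})$, so
\[
\Phi(T_j)\le\Phi(T_1)+\sum_{l=1}^{j-1}T_{l+1}m_l\lesssim1+\sum_{n\ge1}\min(T_n,T_j)(m_n-m_{n+1}).
\]
Thus $y_j\lesssim T_j^{-\tau}+\sum_nq^{|j-n|}x_n$ with $q=2^{-\alpha\min(\tau,1-\tau)}$. By Jensen's inequality, $y_j^\beta\lesssim4^{-j}+\sum_nq^{|j-n|}a_n$. In view of~\eqref{conv}, $[a]_d<\infty$ if and only if $[y^\beta]_d<\infty$.

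\textbf{2.} Fix $0<\lambda<1$. Given $j\ge1$, choose $i\ge1$ with $2^{-i}\le\lambda T_j^{\tau-1}<2^{1-i}$. If $z_i\le\lambda$, then
\[
\omega(2^{-i})\le(\lambda2^{i\tau})^{1/(1-\tau)}\lesssim\lambda T_j^\tau,
\]
and the upper bound in~\eqref{taub} gives $y_j\lesssim\lambda+T_j^{-\tau}$. Each $i$ arises from a bounded number of indices $j$. Therefore, for some constant $C$,
\begin{equation}\label{N1}
N_y(C\lambda)\lesssim N_z(\lambda)+\log(2/\lambda).
\end{equation}
In the other direction, all but $O(\log(2/\lambda))$ indices $i$ satisfy $2^{-i}\le\lambda T_1^{\tau-1}$. For such an $i$, let $j\ge1$ be the largest index with $2^{-i}\le\lambda T_j^{\tau-1}$. Then $2^{-i}T_j\gtrsim\lambda T_j^\tau$. If $z_i>\lambda$, then also $\omega(2^{-i})>\lambda T_j^\tau$, and the lower bound in~\eqref{taub} gives $y_j\gtrsim\lambda$. Each $j$ arises from a bounded number of indices $i$, so for some $c>0$,
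\begin{equation}\label{N2}
N_z(\lambda)\lesssim N_y(c\lambda)+\log(2/\lambda).
\end{equation}
Let $p=1$ for $d\ge2$ and $p=1/2$ for $d=1$. By~\eqref{layer}, $[y^\beta]_d<\infty$ if and only if $\lambda^{\beta-1}N_y(\lambda)^p$ is integrable near $0$. Large $\lambda$ play no role, since $y$ is bounded as soon as $N_y$ takes a finite value. The same holds for $z$. So \eqref{N1} and~\eqref{N2} show that $[y^\beta]_d<\infty$ if and only if $[B]_d<\infty$.\qed

\subsection{Proof of Theorem~\ref{thm1}}

Put $b_j=2^{-j}\bar D_j$ and $\bar a_j=4^{-j}\bar D_j^{\,\beta}$. Since $\bar a_j\lesssim4^{-j}+\sum_{|l|\le3}a_{j+l}$, Lemma~\ref{lem4} gives $[\bar a]_d<\infty$. Combining \eqref{sup} and~\eqref{int} in polar coordinates, we get
\begin{equation}\label{L2}
\|\nabla^nH_j\|_2^2\lesssim2^{j(d-1)}\,b_j^{2n+3},\qquad n\ge0 .
\end{equation}

If $d\ge2$, then (F2) with $b=b_j$ yields
\[
\|\F^{-1}H_j\|_1\lesssim2^{j(d-1)/2}\,b_j^{(d+3)/2}=\bar a_j ,
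\]
and these norms are summable.

If $d=1$, group the indices into the sets $K_k=\{j\ge1:2^{-k-1}<b_j\le2^{-k}\}$, $k\in\Z$. Here $\bar a_j=b_j^2$, so by~\eqref{layer} these sets are finite and $\sum_k4^{-k}|K_k|^{1/2}<\infty$. The supports of the functions $H_j$ have bounded overlap. Hence \eqref{L2} and (F2) with $b=2^{-k}$ give
\[
\Bigl\|\F^{-1}\sum_{j\in K_k}H_j\Bigr\|_1\lesssim2^{-k/2}\bigl(|K_k|\,2^{-3k}\bigr)^{1/2}=4^{-k}|K_k|^{1/2}.
\]

In both cases $H\in\F[L^1]$. By Lemmas~\ref{lem1} and~\ref{lem2}, $\mu_G$ is QID with $A=0$ and an absolutely continuous $\nu$. For general $s_0$, the factor $e^{-s_0|u|^\alpha}$ adds $2s_0\,\mathrm{Id}$ to $A$ if $\alpha=2$, and adds an absolutely continuous L\'evy measure to $\nu$ if $\alpha<2$.\qed

\subsection{Proof of Theorem~\ref{thm2}}

Sufficiency is Theorem~\ref{thm1}. Assume that $\mu_G$ is QID. By Lemma~\ref{lem2}, $H=\F[\xi]$ for some $\xi\in\M$. By Lemma~\ref{lem4}, we have to show that $[a]_d<\infty$.

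\textbf{1.} \emph{Reduction to dominant indices.} Call $j\ge1$ dominant if $D_l\le8^{|l-j|}D_j$ for all $l\ge1$. For any $j\ge1$, the sequence $8^{-|l-j|}D_l$, $l\ge1$, attains its maximum at some $l=j'$, because $D_l\le m_14^l$. By the triangle inequality $j'$ is dominant. Moreover, $D_j\le8^{-|j-j'|}D_{j'}$, so that $a_j\le2^{-|j-j'|}a_{j'}$. By~\eqref{conv}, it is enough to consider the restriction of $a$ to the dominant indices.

Choose $j_0\ge4$ with $m_{j_0}\le c_*$, and let $D_*\ge1$ be a constant to be fixed in Step~2. Let $\J$ be the set of dominant $j\ge j_0$ with $D_j\ge D_*$. The indices with $j<j_0$ or $D_j<D_*$ contribute a summable sequence. So it remains to prove that
\begin{equation}\label{goal}
[a\mathbf 1_\J]_d<\infty .
\end{equation}
For $j\in\J$ we have $\bar D_j\lesssim D_j$, with an absolute constant.

\textbf{2.} \emph{A peak that survives filtering.} Fix a radial $\varphi\in C_c^\infty$, supported in the unit ball, with $\F\varphi(x)=1+O(|x|^d)$ as $x\to0$. For example, take $\F\varphi=1-(1-\F\varphi^\circ)^d$, where $\varphi^\circ$ is a smooth radial probability density supported in $|u|\le1/d$. Write $\varphi_h=h^{-d}\varphi(\cdot/h)$. For $0<\eps<1$, $k\in\Z$ and $b=2^{-k}$, put
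\[
\rho_k=\varphi_{\eps/b}-\varphi_{1/(\eps b)},\qquad g_k=\rho_k*H,\qquad \J_k=\{j\in\J:\ b/2<2^{-j}D_j\le b\}.
\]
Let $j\in\J_k$ and $D_*\ge4/\eps$. Then $\rho_k$ is supported in the ball of radius $1/(\eps b)\le2^{j-2}$. Hence the values of $g_k$ on $2^{j-1}\le|u|\le2^{j+2}$ involve only the values of $H$ on $\mathcal R_j$.

Apply porosity to the interval $[m_{j+1},m_j]$. Since $m$ is continuous, there is $t_j\in[T_j,T_{j+1}]$ such that $m(t_j)$ is at distance at least $c_*(m_j-m_{j+1})$ from $\supp G$. The law $G_{t_j}$ has the same support as $G$, so $t_j^2v(t_j)\ge c_*^2D_j^2$. Take $u_j$ with $|u_j|^\alpha=t_j$. With constants $c,C>0$ that do not depend on $\eps$ or $D_*$, we have
\begin{gather*}
H(u_j)\ge cb^2-Cb^2/D_*,\\
|\varphi_{\eps/b}*H(u_j)-H(u_j)|\le C\eps b^2,\qquad |\varphi_{1/(\eps b)}*H(u_j)|\le C\eps b^2 .
\end{gather*}
The first bound follows from~\eqref{main}, and the second from~\eqref{sup} with $n=1$. For the third, note that any sphere meets a ball of radius $h$ in a set of surface measure $\lesssim h^{d-1}$. So \eqref{int} with $n=0$ gives $|\varphi_h*H(u_j)|\lesssim b/h$ for $h=1/(\eps b)$. We now fix $\eps$ small, and then $D_*$ large, so that
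\begin{equation}\label{peak}
g_k(u_j)\gtrsim b^2,\qquad j\in\J_k .
\end{equation}

\textbf{3.} \emph{Localisation of $\xi$.} We have $g_k=\F[\xi_k]$, where $\xi_k=\F[\rho_k]\,\xi$ is a finite measure, and
\begin{equation}\label{rho}
|\F\rho_k(x)|\lesssim\min\bigl\{(|x|/b)^d,\ (|x|/b)^{-3}\bigr\}.
\end{equation}
Put $\eta(z)=\min(z,z^{-3})$ and $M_k=\int\eta(2^k|x|)\,|\xi|(dx)$. Summation of geometric series shows that $\sum_{k\in\Z}\min(1,4^k)\,\eta(2^k|x|)\lesssim(1+|x|^2)^{-1}$. Hence
\begin{equation}\label{M}
\sum_{k\in\Z}\min(1,4^k)\,M_k\lesssim\|\xi\|_\M<\infty .
\end{equation}
In Steps 4 and 5 we prove that
\begin{equation}\label{claim}
[a\mathbf 1_{\J_k}]_d\lesssim M_k,\qquad k\in\Z .
\end{equation}
This implies~\eqref{goal}. Indeed, $a_j=(2^{-j}D_j)^2D_j^{(d-1)/2}\ge4^{-k-1}$ for $j\in\J_k$, so \eqref{claim} gives $4^kM_k\gtrsim1$ whenever $\J_k$ is non-empty. By~\eqref{M} this happens for only finitely many $k<0$. Summing~\eqref{claim} over the non-empty $\J_k$ and using~\eqref{M} again, we get~\eqref{goal}.

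\textbf{4.} \emph{Proof of~\eqref{claim} for $d\ge2$.} The function $g_k$ is radial, so it equals its spherical mean. For $j\in\J_k$, we obtain from~\eqref{peak}, (F3) and~\eqref{rho} that
\[
b^2\lesssim\int\bigl|\Omega_d(|u_j||x|)\bigr|\,|\xi_k|(dx)\lesssim(2^jb)^{-(d-1)/2}M_k .
\]
Hence $a_j\asymp b^{\beta}\,2^{j(d-1)/2}\lesssim M_k$ for all $j\in\J_k$. The middle expression grows geometrically in $j$. Therefore $\J_k$ is finite and $\sum_{j\in\J_k}a_j\lesssim M_k$.

\textbf{5.} \emph{Proof of~\eqref{claim} for $d=1$.} Let $\tilde\chi(u)=\chi_0(u/2)-\chi_0(2u)$. This function equals $1$ for $1\le|u|\le2$ and is supported in $1/2\le|u|\le4$. For $j\in\J_k$ put
\[
h_j=\tilde\chi(2^{-j}\cdot)\,g_k,\qquad f_j=\F^{-1}h_j .
\]
Since $\|\rho_k\|_1\lesssim1$ and $2^{-j}\le b$, the bound~\eqref{int} gives $\|h_j\|_1\lesssim b$ and $\|h_j''\|_1\lesssim b^3$. Together with~\eqref{peak}, this yields
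\[
|f_j(x)|\lesssim b\min(1,b^2/x^2),\qquad\|f_j\|_1\ge|h_j(u_j)|\gtrsim b^2 .
\]
So there are constants $c_1,C_1,C_2>0$, independent of $j$ and $k$, such that
\[
|f_j|\le C_1b,\qquad\int_{|x|\le C_2b}|f_j(x)|\,dx\ge c_1b^2 .
\]
Take a finite set $J\subset\J_k$ with $n\ge1$ elements, and let $f=\sum_{j\in J}|f_j|$. The integral of $f$ over the set
\[
Q=\{x:\ |x|\le C_2b,\ f(x)>c_1nb/(4C_2)\}
\]
is at least $c_1nb^2/2$. Since $f\le C_1nb$, we get $\operatorname{Leb}(Q)\gtrsim b$. On $Q$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{j\in J}|f_j|^2\Bigr)^{1/2}\ge f/\sqrt n\gtrsim b\sqrt n .
\]
By (F4) with $\zeta=\xi_k$, and by~\eqref{rho}, $b^2\sqrt n\lesssim|\xi_k|(\R)\lesssim M_k$. Thus $\J_k$ is finite. Since $a_j\le b^2$ on $\J_k$, we conclude that $[a\mathbf 1_{\J_k}]_1\le2b^2|\J_k|^{1/2}\lesssim M_k$.\qed

\subsection{Proof of Theorem~\ref{thm3}}

All laws in $\mathcal P(G)$ have $s_0=0$. For any two of them there is an integer $l$ with $\omega_2(2^{-i})\le\omega_1(2^{-i-l})$ for all $i$. So \eqref{SB} holds either for all laws in $\mathcal P(G)$ or for none. Part~(i) now follows from Theorem~\ref{thm1}.

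Suppose that \eqref{SB} fails. For every $G_1\in\mathcal P(G)$, the laws $G_1^{(q)}$ have porous support and violate \eqref{SB}. By Theorem~\ref{thm2} their mixtures are not QID. Since $G_1^{(q)}\to G_1$ as $q\downarrow1$, such laws are dense in $\mathcal P(G)$.

The function $\omega$ is unbounded, so $G(\{0\})=0$. The metric is then the uniform distance between the logarithms of the quantile functions, and hence it is complete.

By Lemma~\ref{lem1} and the Riesz representation theorem, the laws that give a QID mixture form the set $\bigcup_{n\ge1}\mathcal Q_n$. Here $\mathcal Q_n$ consists of the laws whose exponent $\psi$ satisfies
\[
\bigl|\langle\F^{-1}[\Delta\psi],f\rangle\bigr|\le n\,\sup_x\,(1+|x|^2)|f(x)|\qquad\text{for all }f\in C_c^\infty(\R^d).
\]
If $\operatorname{dist}(G_1,G_2)<\eps$, then $\Phi_2(t)\le\Phi_1(e^\eps t)\le e^\eps\Phi_1(t)$ by concavity, and the same holds with the indices exchanged. So $\psi$, as a tempered distribution, depends continuously on the mixing law, and each $\mathcal Q_n$ is closed. Its complement is dense, so $\bigcup_n\mathcal Q_n$ is meagre.\qed

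\subsection{Proof of Theorem~\ref{thm4}}

The integrals $I_k$ do not change when $G$ is translated, so we may again assume $s_0=0$.

\textbf{1.} Let $N=\lfloor d/2\rfloor+1$ and
\[
r_j=\sum_{k=2}^{N+3}\int_{T_{j-1}}^{T_{j+1}}t^{k-2}|\Phi^{(k)}(t)|\,dt,\qquad j\ge1 .
\]
Under the assumption of~(i), $\sum_jr_j<\infty$. On the interval $I=[T_{j-1},T_{j+1}]$ we have $|m(t)-m_j|\le r_j$. The inequality $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$ gives $t^{k-1}|\Phi^{(k)}(t)|\lesssim r_j$ on $I$ for $2\le k\le N+2$. By~\eqref{chain}, $|\nabla^nH_j|\lesssim2^{-jn}r_j$ for $n\le N$. Now (F2) with $b=2^{-j}$ yields $\|\F^{-1}H_j\|_1\lesssim r_j$, and (i) follows from Lemma~\ref{lem2}.

\textbf{2.} For~(ii), we may project and assume that $d=2k+1$. Averaging~\eqref{LK} over the sphere $|u|^2=t$, we get
\[
\Phi(t)=\frac{\operatorname{tr}A}{2d}\,t+\int\bigl(1-\Omega_d(\sqrt t\,|x|)\bigr)\nu(dx).
\]
By (F3), for $1\le i\le k$, the $i$-th derivative of the integrand in $t$ is bounded by a constant times $|x|^{2i}(1+t|x|^2)^{-(k+i)/2}$. For $t\ge1$ this is $\lesssim\min(1,|x|^2)$, so we may differentiate $k$ times under the integral. Substituting $y=t|x|^2$, we obtain
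\[
I_k\lesssim\int|x|^2\int_{|x|^2}^\infty\frac{y^{k-2}}{(1+y)^k}\,dy\ |\nu|(dx)\lesssim\int\min(1,|x|^2)\,|\nu|(dx)<\infty .
\]
This completes the proof.\qed

\end{document}
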